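# Planting at every temperature: the rectified couplings of zero-field Ising mixed $p$-spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the law of the couplings of a mean-field spin glass after they are aligned with an equilibrium configuration or with the ground state. The setting is the Gaussian Ising mixed $p$-spin model with finitely many degrees $p\ge2$ and no external field. From the Parisi diffusion we build explicit planted ensembles of couplings and spins. At every temperature, and for every $\varepsilon>0$, one of these ensembles reproduces the aligned couplings within $\varepsilon\sqrt N$ in quadratic Wasserstein distance for large $N$. This precision controls every restricted free energy per spin. No assumption is made on the Parisi measure: its support may have any number of gaps, and its stability may be marginal. The planted couplings are within $o(\sqrt N)$ of independent Gaussians, and in this sense planting extends to the whole replica symmetry breaking phase. As examples, we compute the law of the aligned local fields when the Parisi measure has finite support, and the spectral measure of an equilibrium configuration or ground state of the Sherrington–Kirkpatrick model.

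**Contents.** 1. Introduction. 2. Hamiltonian, rectification, and planted law. 3. State hierarchy and cost of planting. 4. Identification of the rectified law. 5. Examples. 6. Conclusions.

## 1 Introduction

Franchini's Blanket theory [1, 2] studies a spin network in the gauge in which its ground state has all spins positive. The energies of the defects, their counts, and the exponents of the hierarchy are then functions of the rectified couplings. These couplings are no longer independent, since the gauge is the solution of an optimization problem. In Ref. [1] their law enters as an input and is not calculated. Here we calculate it for homogeneous Gaussian models, with either the ground state or an equilibrium configuration as the reference.

The same question underlies the planting method [3, 4], in which one draws the configuration first and the disorder afterwards. When the quenched and annealed free energies agree, it suffices to shift the mean of the couplings. Below the static transition this prescription gives the wrong energy. The closest earlier result at low temperature is due to Dembo and Subag [5]. For spherical models with finitely many steps of replica symmetry breaking (RSB), they describe the disorder seen from a Gibbs sample by conditioning on energies and gradients along a chain of ancestors. For Ising spins rotation invariance is lost, and the joint law of the coordinates of the ancestors and of their fields becomes part of the problem.

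Theorem 1 gives a planted description for every Gaussian Ising mixture with finitely many degrees and zero field, whatever its Parisi measure. Each site carries an independent copy of the Parisi diffusion. These copies determine a configuration, its ancestors, and an explicit modification of the Gaussian couplings. The rectified law so obtained approximates the true one arbitrarily well in Wasserstein distance on the scale $\sqrt N$. At positive temperature, after a small noise is added, it also does so in relative entropy per spin. The main difficulty lies in the gaps of the Parisi measure. Across an interval contained in the support, ancestors can be found from the disorder by incremental algorithms [6–8]. This cannot be expected in general: in pure models of even degree $p\ge4$, low-degree algorithms provably miss the ground-state energy [9]. Across a gap we therefore plant the ancestor, and prove that doing so leaves the disorder nearly Gaussian.

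Several earlier ideas enter the proof. Log-concavity of the disorder conditioned on a Gibbs sample was used by Aronow and Lopatto [10] and by Boursier and Mourrat [11]. The decomposition into bands follows the generalized TAP approach [12], and the separate treatment of gaps and intervals follows the construction of Huang and Sellke for spherical spins [13]. For Ising spins, Boursier [14] showed that suitable TAP critical points have no competitor at positive overlap, and used this to turn a Kac–Rice count into an existence bound; see also [15]. She notes that iterating the argument would give a constructive proof of the Parisi formula under a strict stability assumption. Our treatment of a gap uses the same mechanism. It needs no strict stability, and its conclusion concerns the entire law of the disorder. Log-concavity then identifies the planted law with the equilibrium law.

Section 2 defines the planted ensemble and states the theorem. Section 3 treats one level of the hierarchy, and Section 4 combines the levels. Section 5 gives two calculations. The first is the law of the rectified fields under finite RSB. The second is the decomposition of a configuration of the Sherrington–Kirkpatrick (SK) model along the eigenvectors of its coupling matrix, which was studied nonrigorously by Sompolinsky [16] and by Mézard and Parisi [17].

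## 2 Hamiltonian, rectification, and planted law

We first define the rectified law and the distance in which it will be approximated. We then recall the Parisi diffusion, divide the overlap interval into levels, and assign to each level a modification of the couplings.

### 2.1 General model and normalization

For $x,y\in\mathbb R^N$ write $(x,y)=x\cdot y/N$. Norms $\|\cdot\|$ are Euclidean and unnormalized. The couplings $J$ form a standard Gaussian vector in $\bigoplus_{p=2}^{p_*}(\mathbb R^N)^{\otimes p}$. We denote a standard Gaussian law by $\gamma$, in any dimension. The mixture and the Hamiltonian are

$$\xi(r)=\sum_{p=2}^{p_*}c_p^2r^p\not\equiv0,\qquad H_J(x)=\langle J,\varphi(x)\rangle,\qquad \varphi(x)=\big(c_pN^{-(p-1)/2}x^{\otimes p}\big)_p,\tag{2.1}$$

so that

$$\langle\varphi(x),\varphi(x')\rangle=N\xi((x,x')).\tag{2.2}$$

The temperature is absorbed in $\xi$. The Gibbs weight of $\sigma\in\{-1,1\}^N$ is $e^{H_J(\sigma)}/Z(J)$, and ground states maximize $H_J$. The sign convention of Ref. [1] is recovered by replacing $J$ with $-J$.

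Rectification on $\sigma$ is the isometry $J^\sigma_{i_1\dots i_p}=J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}$. Let $\nu$ be the law of $J^\sigma$ when $\sigma$ is drawn from the Gibbs measure of $J$. Rectification preserves $\gamma$ and $Z$, so

$$\nu(dJ)=2^N\,\frac{e^{H_J(\mathbf 1)}}{Z(J)}\,\gamma(dJ),\qquad\mathbf 1=(1,\dots,1).\tag{2.3}$$

Let $\nu_\infty$ be the corresponding law when $\sigma$ is a uniformly chosen ground state. It does not change when $\xi$ is multiplied by a positive constant.

We compare laws through

$$\mathcal W(\pi,\pi')^2=\frac1N\inf\big\{\mathbb E\|J-J'\|^2:\ J\sim\pi,\ J'\sim\pi'\big\}.\tag{2.4}$$

The normalization is by the number of spins, although there are at least $N^2$ couplings. Since $\log Z$ is convex, the Lebesgue density of $\nu$ is $e^{-U}$ with $\nabla^2U\succeq I$. Any such measure satisfies Talagrand's transport inequality and Gaussian concentration [18]. Thus, for every law $\pi$,

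$$N\mathcal W(\pi,\nu)^2\le2\,\mathrm{KL}(\pi\,|\,\nu),\tag{2.5}$$

where KL is relative entropy, and the same holds with $\gamma$ in place of $\nu$. Moreover, if $F$ is $N^{-1/2}$-Lipschitz, then

$$\nu\Big\{\Big|F-\int F\,d\pi\Big|>\mathcal W(\pi,\nu)+s\Big\}\le2e^{-Ns^2/2}.\tag{2.6}$$

Up to a constant factor, this class of observables contains the maximal energy per spin and the free energy per spin of any fixed set of configurations. In particular it covers the magnetization shells of Ref. [1].

### 2.2 Parisi diffusion and partition into levels

For a probability measure $\mu$ on $[0,1]$, set $\zeta(t)=\mu([0,t])$ and solve

$$\partial_t\Phi+\tfrac12\xi''(t)\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\log2\cosh x.\tag{2.7}$$

From now on $\mu$ is the Parisi measure, the unique minimizer of

$$\mathcal P=\Phi(0,0)-\frac12\int_0^1t\,\xi''(t)\zeta(t)\,dt.\tag{2.8}$$

The Parisi diffusion and its magnetization are

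$$dX_t=\xi''(t)\zeta(t)M_t\,dt+\sqrt{\xi''(t)}\,dB_t,\qquad X_0=0,\qquad M_t=\Phi_x(t,X_t).\tag{2.9}$$

We also set

$$\Gamma(t)=\mathbb EM_t^2,\quad\hat\chi(t)=\mathbb E\Phi_{xx}(t,X_t),\quad\chi(t)=\int_t^1\zeta,\quad G(t)=\int_t^1\xi''(s)(\Gamma(s)-s)\,ds.\tag{2.10}$$

We use the following known facts. The spatial derivatives of $\Phi$ are bounded and continuous, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le1$. The support $\mathcal S$ of $\mu$ contains $0$ [19]. By [20, Proposition 1.1 and Lemma 3.8], $q_*:=\max\mathcal S<1$ and

$$G(q)=\min G,\qquad\Gamma(q)=q,\qquad\xi''(q)\,\mathbb E\Phi_{xx}(q,X_q)^2\le1\qquad(q\in\mathcal S).\tag{2.11}$$

Finally, Guerra's bound holds for all mixtures [21]:

$$\limsup_{N\to\infty}N^{-1}\mathbb E\log Z\le\mathcal P.\tag{2.12}$$

By symmetry $M_0=0$. Itô's formula gives $dM_t=\sqrt{\xi''}\,\Phi_{xx}\,dB_t$, so $\Gamma$ is $C^1$ and strictly increasing. It also gives $d\hat\chi=-\zeta\,d\Gamma$, while $\hat\chi(1)=1-\Gamma(1)$. Integrating by parts and using $\Gamma(s)=s$ on $\mathcal S$, we obtain

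$$\hat\chi(t)+\zeta(t)\Gamma(t)=1-\int_{(t,1]}s\,\mu(ds)=\chi(t)+t\zeta(t).\tag{2.13}$$

In particular $\hat\chi=\chi$ on $\mathcal S$.

A *gap* is a connected component of $[0,q_*]\setminus\mathcal S$. Choose finitely many gaps, so that the remaining ones have total length at most $\delta$, and call the chosen ones *gap levels*. Their complement in $[0,q_*]$ is a finite union of closed intervals. Divide each nondegenerate interval into $n$ equal *short levels*. The interval $(q_*,1)$ is the *thermal level*. This gives a $(\delta,n)$-partition

$$0=t_0<\dots<t_{L-1}=q_*<t_L=1,$$

in which level $\ell$ is $(t_{\ell-1},t_\ell)$. If $\mathcal S$ is finite we choose all the gaps, and there are no short levels.

### 2.3 The planted couplings

Attach an independent copy of (2.9) to each site, using the same letters for the resulting vectors. Given the paths, draw independent spins $\tilde\sigma_i=\pm1$ with means $M_1^i$. Put $s_\ell=\Gamma(t_\ell)$ for $\ell<L$ and $s_L=1$, and define

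$$v_\ell=M_{t_\ell}-M_{t_{\ell-1}}\ \ (\ell<L),\quad v_L=\tilde\sigma-M_{q_*},\quad\Delta_\ell=s_\ell-s_{\ell-1},\quad a_\ell=\xi'(s_\ell)-\xi'(s_{\ell-1}).\tag{2.14}$$

Let $u_1,\dots,u_L$ be the Gram–Schmidt orthogonalization of $v_1,\dots,v_L$, scaled so that $(u_\ell,u_\ell)=\Delta_\ell$. The coordinates of the $v_\ell$ are bounded martingale increments of variance $\Delta_\ell$. Hence $\|u_\ell-v_\ell\|=o(\sqrt N)$ in every $L^k$ with $k<\infty$.

The ancestors are $m_\ell=u_1+\dots+u_\ell$, with $m_0=0$. Let $P_\ell$ be the projection onto $E_\ell=\{u_1,\dots,u_\ell\}^\perp$, and set

$$\varphi_\ell(w)=\varphi(m_{\ell-1}+w)-\varphi(m_{\ell-1})-D\varphi(m_{\ell-1})w,\qquad A_\ell=D\varphi(m_\ell)-D\varphi(m_{\ell-1}).\tag{2.15}$$

Thus $A_\ell^*J=\nabla H_J(m_\ell)-\nabla H_J(m_{\ell-1})$. We prescribe a field on the following levels, and on no others:

$$y_\ell=\begin{cases}X_{t_\ell}-X_{t_{\ell-1}}-\zeta(t_{\ell-1})\,a_\ell\,M_{t_{\ell-1}},&\ell\text{ a gap level},\\[4pt]\sqrt{\dfrac{a_\ell}{t_{\ell+1}-t_\ell}}\,\big(B_{t_{\ell+1}}-B_{t_\ell}\big),&\ell\text{ and }\ell+1\text{ both short}.\end{cases}\tag{2.16}$$

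With $J\sim\gamma$ independent of the paths and spins, the planted couplings are

$$\tilde J=J+\sum_{\ell\text{ gap or thermal}}\Big[\zeta(t_{\ell-1})\varphi_\ell(u_\ell)+\frac{\chi(t_\ell)}{\Delta_\ell}A_\ell u_\ell\Big]+\sum_{y_\ell\text{ prescribed}}\frac1{a_\ell}A_\ell P_\ell\big(y_\ell-A_\ell^*J\big).\tag{2.17}$$

The first sum raises the energies of the ancestors. The second replaces the transverse part of each gradient increment by $P_\ell y_\ell$. Let $\tilde\gamma$ be the law of $\tilde J$, and let $\tilde\nu$ be the law of $\tilde J^{\tilde\sigma}$.

**Theorem 1.** *Let $\xi$ be any mixture of the form (2.1).*

*(i) For every fixed partition, $\mathcal W(\tilde\gamma,\gamma)\to0$ as $N\to\infty$.*

*(ii) There is a constant $C$ depending only on $\xi$ such that, for $(\delta,n)$-partitions,*

$$\limsup_{n\to\infty}\ \limsup_{N\to\infty}\ \mathcal W(\tilde\nu,\nu)^2\le C\delta.\tag{2.18}$$

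*If the Parisi measure has finite support, then $\mathcal W(\tilde\nu,\nu)\to0$ as $N\to\infty$.*

*(iii) Let $h_2$ be the binary entropy. If $\epsilon:=\sqrt{\log2/(2\xi(1))}\le1/2$, then*

$$\mathcal W(\nu_\infty,\nu)^2\le2h_2(\epsilon)+\frac{2\log2}N.\tag{2.19}$$

*Hence $\nu_\infty$ is approximated to any accuracy, for large $N$, by planted laws of $\beta^2\xi$ with $\beta$ large.*

*(iv) For $t>0$ let $\tilde\nu_t$ be the law of $e^{-t}\tilde J^{\tilde\sigma}+\sqrt{1-e^{-2t}}\,J'$, with $J'\sim\gamma$ independent. Then*

$$\frac1N\mathrm{KL}(\nu\,|\,\tilde\nu_t)\le\frac{\mathcal W(\tilde\nu,\nu)^2}{2t}+2\xi(1)\,t.\tag{2.20}$$

By (ii), the right side of (2.20) can be made smaller than any $\varepsilon>0$. The entropy inequality then shows that every event of $\tilde\nu_t$-probability at most $e^{-cN}$ has $\nu$-probability at most $\varepsilon/c+o(1)$.

For a fixed partition, (2.17) requires Gaussian variables, $N$ draws from a fixed finite-dimensional law, and $O(N^{p_*})$ arithmetic operations. By (i) and (iii), it produces nearly Gaussian couplings together with a configuration whose expected energy per spin is within any prescribed tolerance of their ground-state energy.

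## 3 State hierarchy and cost of planting

We now show that planting one gap level, or the thermal level, leaves the disorder nearly Gaussian. In both cases we bound the planted law by $e^{\varepsilon N}\gamma$ outside an event of small probability. "With high probability" means with probability tending to one, and random error terms are understood in probability.

### 3.1 A single level and the fractional mean

Fix such a level $(q,q')$. Put $\Delta=q'-q$, $\lambda=\zeta(q)\in(0,1]$, $\chi=\chi(q')$, and

$$\theta(r)=\xi(q+r)-\xi(q)-\xi'(q)r,\quad\kappa(r)=r\theta'(r)-\theta(r),\quad a=\theta'(\Delta),\quad b=\theta''(\Delta).\tag{3.1}$$

The function $\theta$ is again a mixture. Let $\varphi_\theta$ be the corresponding map (2.1), let $K\sim\gamma$ be independent of the paths and spins, and write $K(x)=\langle K,\varphi_\theta(x)\rangle$. A standard Gaussian tensor of fixed order has injective norm $O(\sqrt N)$. Therefore, in mean and with high probability,

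$$\sup_{\|x\|\le3\sqrt N}\|\nabla^kK(x)\|_{\rm op}\le CN^{1-k/2},\qquad k=1,2,3.\tag{3.2}$$

At one site, for $0\le r\le\Delta$, define

$$\begin{aligned}\psi(r,y)&=\Phi\big(q+r,\,X_q+y+\lambda\theta'(r)M_q\big)-\Phi(q,X_q)-M_qy-\tfrac\lambda2\theta'(r)M_q^2,\\ Y_r&=X_{q+r}-X_q-\lambda\theta'(r)M_q,\qquad V_r=\psi_y(r,Y_r)=M_{q+r}-M_q.\end{aligned}\tag{3.3}$$

By (2.7), $e^{\lambda\psi}$ solves the backward heat equation with clock $\theta'(r)$, and $\psi(0,0)=0$. Given $X_q$, the process $Y_r$ is therefore a Brownian motion with this clock, reweighted by $e^{\lambda\psi(\Delta,Y_\Delta)}$. Itô's formula and (2.11) give

$$\mathbb E\psi(r,Y_r)=\frac\lambda2\int_0^r\theta''(s)\,\mathbb EV_s^2\,ds=\frac\lambda2\big[\kappa(r)+G(q)-G(q+r)\big]\le\frac\lambda2\kappa(r).\tag{3.4}$$

For a gap, equality holds at $r=\Delta$, and $\mathbb EV_\Delta^2=\Delta$. In that case Gaussian integration by parts and (2.13) also give

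$$\mathbb E[Y_\Delta\,|\,X_q]=0,\qquad\mathbb EY_\Delta V_\Delta=a(\chi+\lambda\Delta),\qquad\mathbb EY_\Delta^2=a+a\lambda\,\mathbb EY_\Delta V_\Delta.\tag{3.5}$$

Let $v$ be the vector (2.14) of this level. Put $Y=(Y^i_\Delta)_i$ and $\rho=(v,v)=\Delta+o(1)$, and let $P_v$ be the projection onto $v^\perp$. The one-level version of (2.17) is

$$\tilde K=K+S(v)+\frac1{\theta'(\rho)}D\varphi_\theta(v)P_v\big(Y-\nabla K(v)\big),\qquad S(v)=\lambda\varphi_\theta(v)+\frac\chi\Delta D\varphi_\theta(v)v.\tag{3.6}$$

For the thermal level the gradient term is omitted, so $\tilde K=K+\varphi_\theta(v)$. On the negligible event $|\rho-\Delta|>\Delta/2$ we set $\tilde K=K$. Then $\mathbb E\|\tilde K-K\|^4=O(N^2)$.

**Proposition 2.** *For a gap level or the thermal level, $\mathbb E\,\mathcal W\big(\mathrm{law}(\tilde K\,|\,X_q),\gamma\big)^2\to0$.*

The proof uses two lemmas.

**Lemma 3.** *Let $K\sim\gamma$, let $\tilde K$ be any random vector on the same space, and let $\mathcal A$ be an event with $\mathbb P(\mathcal A,\tilde K\in\cdot)\le e^{\varepsilon N}\gamma$, where $\varepsilon\ge 0$. Then*

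$$N\mathcal W(\mathrm{law}\,\tilde K,\gamma)^2\le2\varepsilon N+2\,\mathbb E\big[\|\tilde K-K\|^2;\mathcal A^c\big]+3.$$

*Proof.* The squared distance is convex in the law, so we treat $\mathcal A$ and $\mathcal A^c$ separately. Let $p=\mathbb P(\mathcal A)$. By (2.5), the first part contributes at most $2p(\varepsilon N-\log p)$. On $\mathcal A^c$ we first move $\tilde K$ to $K$. The conditional law of $K$ has density at most $1/(1-p)$ with respect to $\gamma$. This part therefore contributes at most $2\mathbb E[\|\tilde K-K\|^2;\mathcal A^c]-4(1-p)\log(1-p)$. ∎

The second lemma is a form of Guerra's one-step bound.

**Lemma 4.** *Let $\Sigma\subset\mathbb R^N$ be finite, $f:\Sigma\to\mathbb R$, $0\le r\le\Delta$, $0\le c\le\theta'(r)$ and $c'\in\mathbb R$. Let $F$ be a centered Gaussian field such that, uniformly on $\Sigma$,*

$$(x,x)=\Delta+o(1),\qquad N^{-1}\mathbb EF(x)F(x')=\theta((x,x'))-c\,(x,x')+c'+o(1).$$

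*Put $h=\sqrt{\theta'(r)-c}\,g+\sqrt{a-\theta'(r)}\,g'$, with $g,g'$ independent standard Gaussian vectors, and let $\mathbb E'$ average over $g'$. For $0<\lambda\le1$,*

$$\mathbb E\log\sum_\Sigma e^{F+f}\le\frac1\lambda\mathbb E\log\mathbb E'\Big(\sum_\Sigma e^{f(x)+h\cdot x}\Big)^\lambda-\frac{N\lambda}2\big(\kappa(\Delta)-\kappa(r)\big)+o(N).\tag{3.7}$$

*If $|\Sigma|\le C^N$ for a constant $C$, then also*

$$\mathbb E\max_\Sigma(F+f)\le\frac1\lambda\mathbb E\log\mathbb E'e^{\lambda\max_\Sigma(f(x)+h\cdot x)}-\frac{N\lambda}2\big(\kappa(\Delta)-\kappa(r)\big)+o(N).\tag{3.8}$$

*The errors are uniform in $\Sigma,f,r,c,c'$.*

*Proof.* First let $\lambda<1$, and let $(w_\alpha)$ be Poisson–Dirichlet weights of parameter $\lambda$. For i.i.d. positive marks with finite moments, the fractional-mean identity reads $\mathbb E\log\sum_\alpha w_\alpha O_\alpha=\lambda^{-1}\log\mathbb EO^\lambda$ [21]. Let $h_\alpha$ be copies of $h$ with a common $g$ and independent $g'$. Let $k_\alpha$ be independent centered Gaussians of variance $N(\kappa(\Delta)-\kappa(r))$.

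We use Talagrand's positivity principle in the form of [22, Theorem 1]. For each $\varepsilon>0$ there is a mixture $\mathfrak p$ of centered Gaussian fields on the unit sphere, with variance bounded independently of $N$, such that the following holds. After any probability measure is reweighted by $e^{\mathfrak p}$, two samples have scalar product below $-\varepsilon$ with averaged probability at most $\varepsilon$. Set

$$\Psi(t)=\mathbb E\log\sum_{\alpha,x}w_\alpha\exp\Big(\sqrt t\,(F(x)+k_\alpha)+\sqrt{1-t}\,h_\alpha\cdot x+f(x)+\mathfrak p(x/\|x\|)\Big).$$

Let $R$ be the overlap of two replicas. Let $Q=\Delta$ if their indices $\alpha$ agree, and $Q=r$ otherwise. Integration by parts gives

$$\Psi'(t)=-\frac N2\,\mathbb E\big\langle\theta(R)-\theta'(Q)R+\kappa(Q)\big\rangle_t+o(N).$$

The integrand is nonnegative for $R\ge0$, by convexity of $\theta$ on $[0,\infty)$. Hence $\Psi'(t)\le C\varepsilon N+o(N)$. Removing $\mathfrak p$ changes $\Psi$ by $O_\varepsilon(1)$. The fractional-mean identity at $t=0$ and $t=1$ now gives (3.7). The error is uniform in $\lambda$, so the case $\lambda=1$ follows by continuity.

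For (3.8), apply (3.7) to $\beta F,\beta f,\beta^2\theta$ with exponent $\lambda/\beta$, and divide by $\beta$. Replacing sums by maxima costs at most $N\beta^{-1}\log C$. Let $N\to\infty$ and then $\beta\to\infty$. ∎

### 3.2 Gap levels

We prove Proposition 2 for a gap. Write $\psi_i=\psi(\Delta,\cdot)$ at site $i$, and let $\psi_i^*$ be its Legendre transform. Then $v_i=\psi_i'(Y_i)$ and $d_i:=\psi_i''(Y_i)\in(0,1]$. By (2.11) and (2.13),

$$\mathbb Ed_i=\chi,\qquad b\,\mathbb Ed_i^2\le1.$$

On the open box $\mathcal D=\prod_i\psi_i'(\mathbb R)\subset[-2,2]^N$ consider

$$T_K(x)=K(x)-\sum_i\psi_i^*(x_i).\tag{3.9}$$

Call $x$ a *peak* of $K$ if it is the unique maximizer of $T_K$ on the half sphere

$$\Sigma_x=\{x'\in\mathcal D:\ \|x'\|=\|x\|,\ x\cdot x'\ge0\}.$$

Distinct peaks of equal norm have negative scalar product. Each sphere therefore carries at most $N+1$ peaks.

Fix $\eta\in(0,1)$. Let $\tilde K_\eta$ be defined as in (3.6), with $S$ replaced by $S_\eta=S+\eta\varphi_\theta(v)$. This moves the couplings by $O(\eta\sqrt N)$, and it takes the place of a strict stability assumption. We show that $v$ is a peak of $\tilde K_\eta$ with high probability, and then count peaks.

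**Step 1: distant competitors.** Condition on $X_q$ and $Y$. Cut $\Sigma_v$ into $\lceil N^{1/4}\rceil$ slabs, on each of which $(x,v)=r+o(1)$ for some $r\in[0,\Delta]$. By (3.5) and (3.6), the mean of $\tilde K(x)$ on such a slab is, up to $o(N)$,

$$N\Big[\lambda\theta(r)+\frac\chi\Delta r\theta'(r)\Big]+\frac{\theta'(r)}aY\cdot\Big(x-\frac r\Delta v\Big)=\frac{\theta'(r)}aY\cdot x-N\lambda\kappa(r)+o(N).$$

The centered part $F$ satisfies the hypothesis of Lemma 4 with $c=\theta'(r)^2/a$ and $c'=cr^2/\Delta$. Take

$$f(x)=\frac{\theta'(r)}aY\cdot x-\sum_i\psi_i^*(x_i).$$

To obtain a finite set, split the slab into at most $C_\varepsilon^N$ cells of diameter $\varepsilon\sqrt N$, and keep an almost maximizer of $f$ in each cell. By (3.2) this costs $O(\varepsilon N)$, and $\varepsilon$ is sent to zero after $N\to\infty$.

Legendre duality gives $f(x)+h\cdot x\le\sum_i\psi_i(\theta'(r)Y_i/a+h_i)$. The fractional mean over $g'$ turns $\psi(\Delta,\cdot)$ into $\psi(r,\cdot)$. The remaining argument, $\theta'(r)Y_i/a+\sqrt{\theta'(r)-c}\,g_i$, is a Brownian bridge marginal. It has the conditional law of $Y_r^i$, because the reweighting of the path depends only on its endpoint. By the uniform law of large numbers and (3.4), the first term on the right of (3.8) is thus at most $N\lambda\kappa(r)/2+o(N)$.

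The three terms containing $\kappa(r)$ cancel. Gaussian concentration and a union bound over the slabs give

$$\sup_{\Sigma_v}T_{\tilde K}\le-\tfrac12N\lambda\kappa(\Delta)+o(N)=T_{\tilde K}(v)+o(N).\tag{3.10}$$

The last equality follows from $\psi_i^*(v_i)=Y_iv_i-\psi_i(Y_i)$, which gives

$$N^{-1}T_{\tilde K}(v)\to\lambda\theta(\Delta)+\chi a-a(\chi+\lambda\Delta)+\tfrac\lambda2\kappa(\Delta)=-\tfrac\lambda2\kappa(\Delta).$$

Passing to $\tilde K_\eta$ adds $\eta N\theta((x,v))$, and $\theta$ is strictly increasing on $[0,\infty)$. For any fixed $\varepsilon_0>0$, with high probability $v$ therefore strictly beats all points of $\Sigma_v$ at distance at least $\varepsilon_0\sqrt N$.

**Step 2: nearby competitors.** The transverse gradient of $\tilde K_\eta$ at $v$ is $P_vY$. Its radial derivative satisfies

$$(v,\nabla\tilde K_\eta(v))\to(\lambda+\eta)\Delta a+\chi a+\chi\Delta b.$$

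By (3.5), it follows that

$$\nabla\tilde K_\eta(v)=Y+c_Nv,\qquad c_N=b\chi+\eta a+o(1).$$

The terms added in (3.6) do not change the Hessian on $v^\perp$. That Hessian is the restriction of $\sqrt{\theta''(\rho)}\,W$, where $W$ is an $N\times N$ GOE matrix with off-diagonal variance $1/N$, independent of the paths.

For a positive diagonal matrix $U$ independent of $W$, the Sudakov–Fernique inequality gives

$$\mathbb E_W\lambda_{\max}\big(\sqrt b\,W-U^{-1}\big)\le\mathbb E_g\sup_{w\in\mathbb R^N}\Big[2\sqrt{b/N}\,g\cdot w-w\cdot U^{-1}w\Big]=\frac bN\operatorname{tr}U.\tag{3.11}$$

An upward deviation of size $s$ has probability at most $e^{-Ns^2/(4b)}$. Apply this to $U_I=\operatorname{diag}(d_i+\varepsilon+1_{i\in I})$ for all sets $I$ with $|I|\le\varepsilon N$. There are at most $e^{Nh_2(\varepsilon)}$ such sets. If $\varepsilon$ is small in terms of $\eta$, then with high probability

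$$\sqrt b\,W-U_I^{-1}\preceq b\chi+\eta a/2\qquad\text{for all such }I.$$

Now let $v+w\in\Sigma_v$ with $0<\|w\|\le\varepsilon_0\sqrt N$, so that $v\cdot w=-\|w\|^2/2$. As a function of $\psi_i'$, the quantity $(\psi_i'')^2$ has the bounded derivative $2\psi_i'''$. Hence $\psi_i''\le\min\{1,\,d_i+C|w_i|^{1/2}\}$ while $\psi_i'$ runs from $v_i$ to $v_i+w_i$. For $\varepsilon_0$ small, the set $I=\{i:C|w_i|^{1/2}>\varepsilon\}$ has at most $\varepsilon N$ elements. Since $(\psi_i^*)''=1/\psi_i''$ at corresponding points,

$$\sum_i\big[\psi_i^*(v_i+w_i)-\psi_i^*(v_i)\big]\ge Y\cdot w+\tfrac12\,w\cdot U_I^{-1}w.$$

The bounds (3.2) also hold for $\tilde K_\eta$, and $\|w-P_vw\|=O(\|w\|^2/\sqrt N)$. Taylor's formula yields

$$T_{\tilde K_\eta}(v+w)-T_{\tilde K_\eta}(v)\le\tfrac12\,w\cdot\big(\sqrt b\,W-U_I^{-1}-c_N\big)w+(C\varepsilon_0+o(1))\|w\|^2.$$

This is negative if $\varepsilon_0$ is small enough. Together with Step 1, it shows that $v$ is a peak of $\tilde K_\eta$ with high probability.

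**Step 3: the determinant.** Let $U=\operatorname{diag}(d_i)$. The Hessian of $T_{\tilde K_\eta}$ on the sphere through $v$ is the restriction to $v^\perp$ of $-Q_N$, where

$$Q_N=U^{-1}+c_N-\sqrt{\theta''(\rho)}\,W.$$

We claim that

$$\det U\cdot\big|\det\operatorname{Hess}T_{\tilde K_\eta}(v)\big|\ge\exp\big(Nb\chi^2/2-o(N)\big).\tag{3.12}$$

By (3.11), the spectrum of $U^{-1}-\sqrt b\,W$ lies above $-b\chi-o(1)$. Pastur's theorem [23] then shows that, for $t>b\chi$, the normalized trace of $(U^{-1}+t-\sqrt b\,W)^{-1}$ converges to a Stieltjes transform $\mathfrak g(t)$ satisfying $\mathfrak g=\mathbb E(d_i^{-1}+t-b\mathfrak g)^{-1}$. We parametrize it by

$$\mathfrak g=\mathbb E\frac{d_i}{1+\omega d_i},\qquad t=\omega+b\,\mathbb E\frac{d_i}{1+\omega d_i},\qquad\omega>0.$$

Since $b\,\mathbb Ed_i^2\le1$, the map $\omega\mapsto t$ has positive derivative and sends $(0,\infty)$ onto $(b\chi,\infty)$. The parametrization is correct for large $t$, and hence on this whole interval by analyticity. Integrating the trace from infinity gives

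$$\frac1N\log\det\big(I+U(t-\sqrt b\,W)\big)\to\mathbb E\log(1+\omega d_i)+\frac b2\mathfrak g^2.$$

Indeed, the right side has $t$-derivative $\mathfrak g$, and both sides differ from $\mathbb E\log(1+td_i)$ by $O(1/t)+o(1)$ for large $t$. The right side increases with $t$ and tends to $b\chi^2/2$ as $\omega\downarrow0$.

With high probability $Q_N\succeq U^{-1}+t-\sqrt b\,W\succ0$ for $t=b\chi+\eta a/2$. So $\det(UQ_N)$ satisfies the lower bound in (3.12). Restricting $Q_N$ to $v^\perp$ multiplies its determinant by $v\cdot Q_N^{-1}v/\|v\|^2$. This factor stays bounded below, because $Q_N\preceq CU^{-1}$ and $\mathbb Ed_iv_i^2>0$. The claim follows.

**Step 4: counting.** Condition on $X_q$. For $x\in\mathcal D$, define $Y(x)$ by $\psi_i'(Y_i)=x_i$, and write $\rho=(x,x)$. The density of $v$ at $x$, and the density of $P_x\nabla K(x)$ at $P_xY(x)$, are respectively

$$\mathsf r(x)=\prod_i\frac{e^{\lambda\psi_i(Y_i)-Y_i^2/(2a)}}{\sqrt{2\pi a}\ \psi_i''(Y_i)},\qquad\mathsf p(x)=\frac{e^{-\|P_xY\|^2/(2\theta'(\rho))}}{(2\pi\theta'(\rho))^{(N-1)/2}}.$$

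Let $\gamma_x$ be $\gamma$ conditioned on $P_x\nabla K(x)=P_xY(x)$, that is, on $x$ being a critical point of $T_K$ on its sphere. Given $v=x$, the law of $\tilde K_\eta$ is $\gamma_x$ translated by $S_\eta$. This shift is orthogonal to the conditioned directions, so the translated law has density $\exp(\langle\cdot,S_\eta\rangle-\|S_\eta\|^2/2)$ with respect to $\gamma_x$. At $\tilde K_\eta$ the density equals $\exp(\|S_\eta\|^2/2+o(N))$, and

$$N^{-1}\|S_\eta\|^2=\lambda^2\theta(\Delta)+2\lambda\chi a+\chi^2(b+a/\Delta)+O(\eta)+o(1).$$

Consider the density of $(v,\tilde K_\eta)$ with respect to the Kac–Rice measure

$$\mathsf p(x)\,|\det\operatorname{Hess}T_K(x)|\,\gamma_x(dK)\,dx.\tag{3.13}$$

By (3.4), (3.5) and (3.12), its logarithm at the sampled point, divided by $N$, is at most

$$\frac{\lambda^2\kappa(\Delta)}2-\frac{a(\chi+\lambda\Delta)^2}{2\Delta}+\frac12\Big[\lambda^2\theta(\Delta)+2\lambda\chi a+\chi^2\Big(b+\frac a\Delta\Big)\Big]-\frac{b\chi^2}2+O(\eta)+o(1).$$

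The four explicit terms sum to zero, because $\kappa(\Delta)+\theta(\Delta)=a\Delta$.

Let $\mathcal A$ be the event that $|\rho-\Delta|\le\Delta/2$, that $v$ is a peak of $\tilde K_\eta$, and that this density is at most $e^{C\eta N}$. For a suitable $C$ independent of $\eta$, we have $\mathbb P(\mathcal A)\to1$.

On each sphere, the Kac–Rice formula [24, Chapter 6] identifies (3.13) with $\gamma(dK)$ times the counting measure of the nondegenerate critical points of $T_K$. This is an identity between measures on pairs $(x,K)$, given by the coarea formula, so it applies to Borel sets. Integrating over the radius and counting at most $N+1$ peaks on each sphere, we get

$$\mathbb P(\mathcal A,\ \tilde K_\eta\in\cdot\mid X_q)\le2\sqrt N\,(N+1)\,e^{C\eta N}\gamma.$$

Apply Lemma 3 conditionally on $X_q$, average, and let $N\to\infty$ and then $\eta\downarrow0$. This proves Proposition 2 for a gap. ∎

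### 3.3 The thermal level

Here $\lambda=1$, $\chi=0$ and $v=\tilde\sigma-M_q$. Given $X_q$, the vector $v$ has a product law $\pi$ with finite support. On this level $\Phi(t,x)=\log2\cosh x+(\xi'(1)-\xi'(t))/2$. Substitution in (3.3) gives, at each site,

$$e^{\psi(r,y)}=\sum_x\pi_i(x)\,e^{yx-\theta'(r)x^2/2}.\tag{3.14}$$

Consequently, given $X_q$, the variable $Y^i_r$ has the law of $\theta'(r)v_i+\sqrt{\theta'(r)}\,g_i$.

Let $\Sigma$ be the set of points of the support with $|(x,x)-\Delta|\le N^{-1/4}$. It contains $v$ with high probability. The measure $\mathbb P(v\in\Sigma,\tilde K\in\cdot\mid X_q)$ has density

$$\mathcal L(K)=\sum_{x\in\Sigma}\pi(x)\,e^{K(x)-N\theta((x,x))/2}$$

with respect to $\gamma$. By Lemma 3, it suffices to show that $\log\mathcal L(\tilde K)\le o(N)$.

We first discard negative overlaps. Any finitely supported probability $\pi'$ on $\mathbb R^N$ satisfies

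$$\sum_x\frac{\pi'(x)}{\pi'\{x':x\cdot x'\ge0\}}\le N+1.$$

This is the Caro–Wei argument. Give each $x$ an exponential clock of rate $\pi'(x)$, and keep $x$ if it rings first among the points $x'$ with $x\cdot x'\ge0$. The sum is the expected number of points kept, and these have pairwise negative scalar products.

Given $X_q$, $\tilde K$ and $v\in\Sigma$, the law of $v$ is proportional to the terms of $\mathcal L(\tilde K)$. By Markov's inequality, the terms with $x\cdot v\ge0$ therefore carry at least a fraction $N^{-2}$ of $\mathcal L(\tilde K)$, with high probability.

Condition now on $X_q$ and $v$, and cut these terms into slabs $(x,v)=r+o(1)$ as before. Put

$$f(x)=\log\pi(x)+\theta'(r)\,v\cdot x-a\|x\|^2/2.$$

On a slab, the logarithm of each term is $K(x)+f(x)+N[\kappa(\Delta)/2-\kappa(r)]+o(N)$. Apply (3.7) with $\lambda=1$ and $c=0$, and extend the sum on its right side to the whole support of $\pi$. By (3.14), the conditional expectation of the logarithm of the slab sum is at most

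$$N\Big[\mathbb E\psi(r,Y_r)-\tfrac12\big(\kappa(\Delta)-\kappa(r)\big)+\tfrac12\kappa(\Delta)-\kappa(r)\Big]+o(N).$$

By (3.4) this is at most $o(N)$. Gaussian concentration and a union bound over the slabs complete the proof of Proposition 2. ∎

## 4 Identification of the rectified law

We combine the levels to prove Theorem 1. The planted couplings are nearly Gaussian, and the planted configuration nearly saturates the Gibbs variational principle. The transport inequality (2.5) converts these two facts into closeness of the rectified laws.

### 4.1 Composition of the levels

For $x,w\in\mathbb R^N$, with $R_\ell=(x,m_\ell)$, equation (2.2) gives

$$\begin{aligned}\langle\varphi(x),\varphi_\ell(w)\rangle&=N\big[\xi(R_{\ell-1}+(x,w))-\xi(R_{\ell-1})-\xi'(R_{\ell-1})(x,w)\big],\\ \langle\varphi(x),A_\ell w\rangle&=\big[\xi'(R_\ell)-\xi'(R_{\ell-1})\big]\,x\cdot w.\end{aligned}\tag{4.1}$$

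For $1\le\ell\le L+1$, let $\mathcal J_\ell$ be the span of $\varphi_\ell(E_{\ell-1})$. The first expression in (4.1) vanishes to second order where $x\perp w$. Thus $\varphi(x)$ and the range of $D\varphi(x)$ are orthogonal to $\mathcal J_\ell$ whenever $x\in E_{\ell-1}^\perp$. It follows that, on $E_{\ell-1}$,

$$\langle\varphi_\ell(w),\varphi_\ell(w')\rangle=N\theta_\ell((w,w')),$$

where $\theta_\ell$ is given by (3.1) with $q=s_{\ell-1}$.

Since $\varphi_{\ell+1}(w)=\varphi_\ell(u_\ell+w)-\varphi_\ell(u_\ell)-D\varphi_\ell(u_\ell)w$, the spaces $\mathcal J_\ell$ decrease. The vector $\varphi_\ell(u_\ell)$ and the space $A_\ell E_{\ell-1}$ lie in $\mathcal J_\ell$ and are orthogonal to $\mathcal J_{\ell+1}$. Moreover, $a_\ell^{-1/2}A_\ell$ is an isometry on $E_\ell$. Level $\ell$ of (2.17) therefore reads and changes only the component of $J$ in $\mathcal J_\ell\cap\mathcal J_{\ell+1}^\perp$.

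Let $J^{(\ell)}$ be (2.17) with the sums restricted to the first $\ell$ levels. Condition on the paths up to time $t_{\ell-1}$ and on the fields prescribed before level $\ell$. Then $J^{(\ell-1)}$ and $J^{(\ell)}$ have the same component orthogonal to $\mathcal J_\ell$, and it is independent of their components in $\mathcal J_\ell$. The component of $J^{(\ell-1)}$ in $\mathcal J_\ell$ is standard Gaussian. We compare it with that of $J^{(\ell)}$.

If level $\ell$ is short, either nothing changes, or $P_\ell A_\ell^*J$ is replaced by $P_\ell y_\ell$. In the second case $y_\ell\sim\mathcal N(0,a_\ell I)$ is independent of $J$, of $u_\ell$ and of the conditioning, since it is a Brownian increment on the next level. The law is unchanged.

If level $\ell$ is a gap or is thermal, the conditioning involves only the paths up to $q=t_{\ell-1}$. Identify $\mathcal J_\ell$ isometrically with the span of $\varphi_\theta(E_{\ell-1})$. The component of $J^{(\ell)}$ is then the projection onto this span of the expression (3.6), with $u_\ell$ in place of $v$ and $P_\ell$ in place of $P_v$.

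These substitutions change (3.6) by $o(\sqrt N)$ in $L^2$. Indeed, $\|u_\ell-v\|=o(\sqrt N)$ and $\|D\varphi_\theta(u_\ell)-D\varphi_\theta(v)\|_{\rm op}\le C\|u_\ell-v\|/\sqrt N$. For a gap we also use that $Y-\nabla K(v)$ is conditionally centered with bounded covariance matrix, by (3.5). Its projection onto the span of $u_1,\dots,u_{\ell-1}$ is therefore $O(1)$.

Projections do not increase distances. By the Markov property and Proposition 2, the laws of $J^{(\ell-1)}$ and $J^{(\ell)}$ are at $\mathcal W$-distance $o(1)$. Summing over the fixed number of levels proves Theorem 1(i).

### 4.2 Energy, entropy, and the variational principle

To compute $\mathbb EH_{\tilde J}(\tilde\sigma)$ we may average over $J$, which amounts to setting $J=0$ in (2.17). The resulting vector has norm $O(\sqrt N)$ in $L^2$, so replacing $\tilde\sigma$ by $m_L$ costs $o(N)$. By (4.1), the first sum in (2.17) contributes, per spin and for each of its levels,

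$$\zeta(t_{\ell-1})\theta_\ell(\Delta_\ell)+\chi(t_\ell)a_\ell=\int_{t_{\ell-1}}^{t_\ell}\xi''\chi\,dt.$$

A prescribed field contributes $\sum_{k>\ell}\mathbb E(y_\ell,v_k)+o(1)$. For a gap this vanishes by the martingale property. For a short level only $k=\ell+1$ survives, giving

$$\sqrt{\frac{a_\ell}{t_{\ell+1}-t_\ell}}\int_{t_\ell}^{t_{\ell+1}}\sqrt{\xi''}\,\hat\chi\,dt.$$

Consecutive short levels have equal lengths. As $n\to\infty$, the sum of these terms therefore tends to the integral of the bounded function $\sqrt{\xi''(\Gamma)\,\Gamma'\,\xi''}\;\hat\chi$ over the short levels. At almost every point of $\mathcal S$ we have $\Gamma(t)=t$, $\Gamma'(t)=1$ and $\hat\chi=\chi$. The rest of the short levels has length at most $\delta$. Hence

$$\lim_{n\to\infty}\lim_{N\to\infty}\frac1N\mathbb EH_{\tilde J}(\tilde\sigma)=\int_0^1\xi''\chi\,dt+O(\delta).\tag{4.2}$$

There is no error term when $\mathcal S$ is finite.

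Next we bound the conditional Shannon entropy $\mathrm{Ent}(\tilde\sigma\,|\,\tilde J)$. Write $q=q_*$ and condition also on the paths up to time $q$. The spins then enter $\tilde J$ only through the shift $\varphi_L(u_L)$ of a standard Gaussian in $\mathcal J_L$. The conditional mutual information is at most half the squared norm of this shift. Thus

$$\frac1N\mathrm{Ent}(\tilde\sigma\,|\,\tilde J)\ge\mathbb E\big[\log2\cosh X_q-X_qM_q\big]-\frac12\int_q^1\xi''(t)(1-t)\,dt.$$

Itô's formula and (2.13) give

$$\mathbb E\log2\cosh X_q=\Phi(0,0)+\frac12\int_0^q\xi''\zeta\,\Gamma-\frac12\int_q^1\xi'',\qquad\mathbb EX_qM_q=\int_0^q\xi''(t\zeta+\chi).$$

By (2.11), $\int_0^q\xi''\zeta\,(\Gamma-t)\,dt=\int(G(s)-G(q))\,\mu(ds)=0$. Combining these identities, we find

$$\frac1N\mathrm{Ent}(\tilde\sigma\,|\,\tilde J)\ge\mathcal P-\int_0^1\xi''\chi\,dt.\tag{4.3}$$

By part (i), we can couple $\tilde J$ with some $\hat J\sim\gamma$ so that $\mathbb E\|\hat J-\tilde J\|^2=o(N)$. Take $\hat J$ conditionally independent of $\tilde\sigma$ given $\tilde J$. Then $\mathrm{Ent}(\tilde\sigma\,|\,\hat J)\ge\mathrm{Ent}(\tilde\sigma\,|\,\tilde J)$, and $\mathbb EH_{\hat J}(\tilde\sigma)=\mathbb EH_{\tilde J}(\tilde\sigma)+o(N)$. The relative entropy of $(\hat J,\tilde\sigma)$ with respect to the true joint law of disorder and Gibbs sample is

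$$\mathbb E\log Z(\hat J)-\mathbb EH_{\hat J}(\tilde\sigma)-\mathrm{Ent}(\tilde\sigma\,|\,\hat J).\tag{4.4}$$

By (2.12), (4.2) and (4.3), this is at most $(C\delta+o(1))N$ as $N\to\infty$ and then $n\to\infty$. It is $o(N)$ if $\mathcal S$ is finite.

Relative entropy does not increase under the map $(J,\sigma)\mapsto J^\sigma$. So (2.5) bounds the distance between $\nu$ and the law of $\hat J^{\tilde\sigma}$. Since $\|\hat J^{\tilde\sigma}-\tilde J^{\tilde\sigma}\|=\|\hat J-\tilde J\|$, Theorem 1(ii) follows.

Only the upper bound (2.12) on the free energy was used. Since (4.4) is nonnegative, the construction also yields the matching lower bound in the Parisi formula.

### 4.3 Ground state and relative entropy

Comparing the joint laws of disorder and configuration gives

$$\mathrm{KL}(\nu_\infty\,|\,\nu)\le\mathbb E\big[\log Z-\max H_J\big]\le\mathrm{Ent}(\sigma\,|\,J),$$

where $\sigma$ is a Gibbs sample. Let $\sigma'$ be a second sample, and let $R=(\sigma,\sigma')$. Integration by parts and the Gaussian maximal inequality yield

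$$\xi(1)\,\mathbb E(1-|R|)\le\mathbb E\big(\xi(1)-\xi(R)\big)=N^{-1}\mathbb EH_J(\sigma)\le\sqrt{2\xi(1)\log2}.$$

Thus $\sigma$ differs from the nearer of $\pm\sigma'$ on an expected fraction at most $\epsilon$ of the sites. By subadditivity and concavity of entropy,

$$\mathrm{Ent}(\sigma\,|\,J)=\mathrm{Ent}(\sigma\,|\,J,\sigma')\le\log2+Nh_2(\epsilon).$$

Together with (2.5), this proves (iii).

For (iv), let $\mathsf Q$ be the kernel $J\mapsto\mathcal N(e^{-t/2}J,(1-e^{-t})I)$, so that $\tilde\nu_t=\tilde\nu\mathsf Q^2$. An optimal coupling and convexity of relative entropy give

$$\mathrm{KL}(\nu\mathsf Q\,|\,\tilde\nu\mathsf Q)\le N\mathcal W(\tilde\nu,\nu)^2/(2t).$$

Draw $J\sim\nu$ and then $J'\sim\mathsf Q(J,\cdot)$. Since $\mathsf Q$ is reversible for $\gamma$, the law of $J$ given $J'$ is $\mathsf Q(J',\cdot)$ reweighted by $d\nu/d\gamma$. The logarithm of this density is $2\sqrt{N\xi(1)}$-Lipschitz. By the Gaussian logarithmic Sobolev inequality, the conditional law has relative entropy at most $2tN\xi(1)$ with respect to $\mathsf Q(J',\cdot)$. The chain rule for the pair $(J',J)$ gives (2.20) and completes the proof of Theorem 1. ∎

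## 5 Examples

By (2.6), a Lipschitz observable of the rectified couplings can be evaluated in the planted ensemble, where only independent sites and Gaussian variables occur. We carry out two such calculations.

### 5.1 Finitely many steps of replica symmetry breaking

If $\mu=\delta_0$, the thermal level is the only level, and $\tilde J=J+\varphi(\tilde\sigma)$ is the usual planted model. Each further atom adds one gap level. For any finitely supported $\mu$ we can compute the rectified fields $\sigma_i\partial_iH_J(\sigma)$, which are the coefficients of the linear term in an expansion in defects.

**Corollary 5.** *Suppose $\mu$ has finite support, and let $a=\xi'(1)-\xi'(q_*)$. For a Gibbs sample $\sigma$, the empirical law of the $\sigma_i\partial_iH_J(\sigma)$ converges weakly in probability to the law of*

$$sX_{q_*}+a+\sqrt a\,g,$$

*where $s=\pm1$ has conditional mean $\tanh X_{q_*}$ and $g$ is an independent standard Gaussian.*

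*Proof.* Put $y_L=A_L^*J$ and $w_\ell=\chi(t_\ell)u_\ell/\Delta_\ell+P_\ell y_\ell/a_\ell$. Then

$$\tilde J=J^\perp+\sum_\ell\big[\zeta(t_{\ell-1})\varphi_\ell(u_\ell)+A_\ell w_\ell\big],$$

where $J^\perp$ is the component of $J$ orthogonal to all the spaces $A_\ell E_\ell$. Since $D\varphi(m_L)=\sum_\ell A_\ell$, the gradient of $H_{J^\perp}$ at $m_L$ lies in $E_L^\perp$ and has norm $O(1)$.

Differentiating (4.1) at $x=m_L$, we find that a level $(q,q')$ contributes

$$\zeta(q)\big[a_\ell m_\ell-\Delta_\ell\,\xi''(q)m_{\ell-1}\big]+a_\ell w_\ell+(w_\ell,m_L)\big[\xi''(q')m_\ell-\xi''(q)m_{\ell-1}\big]$$

to the gradient. For a gap, (3.5) shows that this is the increment of $X_t+\chi(t)\xi''(t)M_t$ over the level, up to $o(\sqrt N)$. The thermal level gives $a\tilde\sigma+P_Ly_L-\chi(q_*)\xi''(q_*)M_{q_*}$, with the same error. The sum telescopes to

$$\nabla H_{\tilde J}(\tilde\sigma)=X_{q_*}+a\tilde\sigma+\sqrt a\,g+o(\sqrt N),$$

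with $g$ an independent standard Gaussian vector. The map $J\mapsto\nabla H_J(\mathbf 1)$ has bounded operator norm. Hence (2.6) and Theorem 1(ii) apply to the empirical average of any bounded Lipschitz test function. ∎

### 5.2 Sherrington–Kirkpatrick model

Let $\xi(r)=\beta^2r^2/2$. Then $H_J(\sigma)=\frac\beta2\,\sigma\cdot W\sigma$, where $W=(J+J^{\mathsf T})/\sqrt{2N}$. Put

$$x_\beta(t)=\beta\int_t^1\zeta(s)\,ds.$$

This function is strictly decreasing because $0\in\mathcal S$, and $x_\beta(0)\le1$ by (2.11) and (2.13). Let $\mathsf U_k$ be the Chebyshev polynomials defined by $\mathsf U_k(2\cos\alpha)=\sin((k+1)\alpha)/\sin\alpha$.

**Corollary 6.** *For every $\beta\in(0,\infty)$ and $k\ge0$, a Gibbs sample satisfies*

$$\frac1N\,\sigma\cdot\mathsf U_k(W)\sigma\longrightarrow(k+1)\int_0^1x_\beta(t)^k\,dt\quad\text{in probability}.\tag{5.1}$$

*The limit $x_\infty=\lim_{\beta\to\infty}x_\beta$ exists almost everywhere, and (5.1) holds for the ground state with $x_\infty$ in place of $x_\beta$.*

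*Proof.* Take $z=\vartheta+\vartheta^{-1}$ with $\vartheta$ small and nonreal. The Stieltjes transform of the semicircle law at $z$ is then $\vartheta$. The observable $N^{-1}\mathbf 1\cdot(z-W)^{-1}\mathbf 1$ is bounded and $O(N^{-1/2})$-Lipschitz in $J$. By (2.6) and Theorem 1(ii), we may compute it in the planted ensemble.

Let $\tilde W$ be the planted matrix, and let $\hat u_\ell=u_\ell/\|u_\ell\|$. By construction,

$$P_\ell\tilde W\hat u_\ell=P_\ell y_\ell/\sqrt{Na_\ell},$$

where on levels without a prescribed field $y_\ell$ is an independent $\mathcal N(0,a_\ell I)$ vector. The block of $\tilde W$ on $E_L$ is an independent GOE matrix. By the Schur complement formula, the block of the resolvent on the $\hat u_\ell$ converges to $(z-\mathsf A-\vartheta\mathsf C)^{-1}$. Here $\mathsf A$ is the limit of $(\hat u_\ell\cdot\tilde W\hat u_k)$, and $\mathsf C$ is the limiting Gram matrix of the vectors $P_L\tilde W\hat u_\ell$. We need the quadratic form of this inverse at $\mathsf w=(\sqrt{\Delta_\ell})_\ell$.

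Martingale increments on different levels are orthogonal. Hence $\mathsf C$ is diagonal, and $\mathsf A$ couples only consecutive short levels.

For a gap level or the thermal level $(q,q')$, put $x=x_\beta(q)$ and $x'=x_\beta(q')$. Equations (2.17) and (3.5) give $\mathsf A_{\ell\ell}=x+x'$ and $\mathsf C_{\ell\ell}=1-xx'$. Since $x_\beta$ is affine on the level, its contribution is

$$\frac{\vartheta\,\Delta_\ell}{(1-\vartheta x)(1-\vartheta x')}=\int_q^{q'}\frac{\vartheta\,dt}{(1-\vartheta x_\beta(t))^2}.$$

On a run of short levels, let $\mathsf T$ be the matrix whose only nonzero entries are

$$\mathsf T_{\ell,\ell+1}=\frac{\mathbb E(y_\ell,v_{\ell+1})}{\sqrt{a_\ell\Delta_{\ell+1}}}\in[0,1].$$

Then $\mathsf A=\mathsf T+\mathsf T^{\mathsf T}$ and $\mathsf C=I-\mathsf T\mathsf T^{\mathsf T}$, so

$$z-\mathsf A-\vartheta\mathsf C=\vartheta^{-1}(I-\vartheta\mathsf T)(I-\vartheta\mathsf T^{\mathsf T}).$$

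The run contributes $\vartheta\sum_\ell\big[(I-\vartheta\mathsf T)^{-1}\mathsf w\big]_\ell^2$. As $n\to\infty$, the entries of $\mathsf T$ approach the continuous function $\beta\hat\chi/\sqrt{\Gamma'}$ uniformly. Expanding in powers of $\vartheta$, we see that the contribution tends to the integral over the run of

$$\vartheta\,\Gamma'\big(1-\vartheta\beta\hat\chi/\sqrt{\Gamma'}\big)^{-2}.$$

This function is bounded, and it equals $\vartheta(1-\vartheta x_\beta)^{-2}$ almost everywhere on $\mathcal S$. Letting $\delta\downarrow0$, we obtain

$$\frac1N\,\sigma\cdot(z-W)^{-1}\sigma\longrightarrow\int_0^1\frac{\vartheta\,dt}{(1-\vartheta x_\beta(t))^2}.\tag{5.2}$$

Since $\|W\|_{\rm op}\to2$ and $(z-y)^{-1}=\sum_k\vartheta^{k+1}\mathsf U_k(y)$, this is equivalent to (5.1).

By (2.6) and (2.19), the ground-state version of the left side of (5.2) is asymptotically within $o_\beta(1)$ of the right side. So it converges, and its limit is the limit of the right side as $\beta\to\infty$. A nonincreasing function from $[0,1]$ to $[0,1]$ is determined almost everywhere by the integrals of its powers. Helly's theorem then gives the convergence of $x_\beta$. ∎

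For finite $\beta$, summing the Chebyshev series shows that the limiting spectral measure of $\sigma$ has density

$$\frac{\sqrt{4-y^2}}{2\pi}\int_0^1\frac{1-x_\beta(t)^2}{\big(1-y\,x_\beta(t)+x_\beta(t)^2\big)^2}\,dt,\qquad-2<y<2.\tag{5.3}$$

There is no atom at the edge, in agreement with the absence of condensation predicted in [16]. The limits (5.1) determine $x_\beta$, and hence $\beta\zeta=-x_\beta'$. Asymptotically, the whole Parisi order parameter can therefore be recovered from one configuration and its coupling matrix.

## 6 Conclusions

For Gaussian Ising mixtures with finitely many degrees and zero field, the rectified couplings are described by the ensemble (2.17) at every temperature, and by its low-temperature limit at the ground state. Each part of the Parisi measure has its own role. Along the support, ancestors are generated from fields that the Gaussian disorder already contains. Across a gap, the ancestor is a planted critical point, and the optimality conditions make its entropy cancel its Gaussian cost. Above the last overlap, ordinary planting applies inside a single state.

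The approximation is in Wasserstein distance on the scale $\sqrt N$ and, at positive temperature after smoothing, in relative entropy per spin. It controls Lipschitz observables and events of exponentially small probability. We do not prove contiguity or a rate in $N$, so statistics of order-one energy differences lie outside its reach. Heterogeneous networks such as the Boltzmann machines of Ref. [1] are not covered either. Their Gaussian rectified laws remain log-concave, but Lemma 4 uses a convexity of the covariance that these networks lack.
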